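# Plain Primal-Dual Steps Attain Accelerated Dual Rates under Nonlinear Coupled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalty methods for bilevel optimization with coupled constraints spend most of their work on Lagrangian max-min subproblems. The BLOCC method of Jiang et al. solves them with momentum and a nested loop. It reserves the plain single-loop variant, the Arrow–Hurwicz iteration, for affine constraints on an unconstrained domain. We show that this restriction is unnecessary. For smooth convex constraints and any closed convex domain, the plain iteration stays bounded and has an $O(1/T)$ ergodic rate, with constant stepsizes and no strong convexity. Under strong convexity and dual quadratic growth, its last iterate converges linearly, with the optimal square-root dependence on the dual condition number. To our knowledge, neither rate was known for this iteration beyond bilinear coupling. As a consequence, the complexity of BLOCC for general constraints improves from $\tilde O(\epsilon^{-2.5})$ to $O(\epsilon^{-1.5})$.

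## 1 Introduction

In many bilevel optimization (BLO) problems, such as capacity planning, the upper-level decision changes what is feasible at the lower level. Jiang et al. [1] study such coupled constraints in the form

$$\min_{x\in\mathcal X} f(x,y_g^*(x)),\qquad y_g^*(x)=\arg\min\{g(x,y): y\in\mathcal Y,\ g^c(x,y)\le 0\}.$$

Their method, BLOCC, applies projected gradient descent to

$$F_\gamma(x)=\max_{\mu\ge0}\min_{y\in\mathcal Y}\ f(x,y)+\gamma\,(g(x,y)-v(x))+\langle\mu,g^c(x,y)\rangle,$$

where $v$ is the lower-level value function. Each gradient of $F_\gamma$ requires solving two problems of the type

$$\max_{\mu\ge 0}\min_{y\in\mathcal Y}\ L(\mu,y):=h(y)+\langle\mu,h^c(y)\rangle. \tag{1}$$

The MaxMin subroutine of [1] has two versions. The general one uses momentum in $\mu$ and an inner loop in $y$. The plain one takes a single step in each variable:

$$y_{t+1}=\operatorname{Proj}_{\mathcal Y}\big(y_t-\eta_1\nabla_yL(\mu_t,y_t)\big),\qquad \mu_{t+1}=\big[\mu_t+\eta_2h^c(y_{t+1})\big]_+ . \tag{2}$$

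The analysis of (2) in [1] needs an affine $h^c$ of full rank, the domain $\mathcal Y=\mathbb R^{d_y}$, and a dual stepsize proportional to the target accuracy. This leads to the following question.

> *Do nonlinear constraints really require the inner loop and the momentum, or is the plain iteration (2) already fast?*

We show that it is already fast. Let $l_L$ be the smoothness constant of $L(\mu,\cdot)$, and let $l_c$ bound the Jacobian of $h^c$. Our stepsize condition is

$$\boxed{\,16\,\eta_1l_L+\eta_1\eta_2\,l_c^2\le 1.\,} \tag{3}$$

Up to the constant 16, this is the usual condition for primal-dual methods *with* extrapolation and *affine* constraints [15].

### 1.1 Main contributions

- **C1)** In Section 2, we prove a dissipation inequality for (2) with nonlinear constraints. It rests on a filter that couples all iterates of a trajectory.
- **C2)** In Sections 3.1–3.3, we deduce an $O(1/T)$ rate for convex programs. With strong convexity modulus $\alpha$ and dual growth modulus $\beta$, we obtain the complexity $O\big((l_L/\alpha+l_c/\sqrt{\alpha\beta})\log(1/\epsilon)\big)$. The second term matches a known lower bound.
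- **C3)** In Section 3.4, we show that BLOCC needs only a constant number of plain steps per upper-level update.

| Analysis | Coupling | Objective | Single loop | Guarantee |
|---|---|---|---|---|
| [4] | nonlinear | convex | yes | $O(1/\sqrt T)$ |
| [11, 12] | bilinear, bounded domains | convex | yes | $O(1/T)$ |
| **Theorem 1** | **nonlinear** | convex | yes | $O(1/T)$ |
| [1, Thm. 3] | nonlinear | strongly convex | no | $\tilde O(\epsilon^{-1/2})$ steps |
| [1, Thm. 4] | affine, $\mathcal Y=\mathbb R^{d_y}$ | strongly convex | yes | linear, with $\eta_2=O(\epsilon)$ |
| [5] | nonlinear | strongly convex | yes | linear, for small enough steps |
| **Theorem 2** | **nonlinear** | strongly convex | yes | linear, accelerated in the dual |

*Table 1: Guarantees for problem (1). The last four rows also assume a constraint qualification or dual growth, and $\epsilon$ is the squared distance to the solution.*

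### 1.2 Related works

**Plain primal-dual methods.** Iteration (2) goes back to Arrow, Hurwicz and Uzawa [3]. For nonlinear constraints, the closest results concern its simultaneous-update form. Nedić and Ozdaglar [4] obtain $O(1/\sqrt T)$ with a horizon-dependent stepsize. Bin et al. [5] prove semiglobal linear convergence for strongly convex problems and sufficiently small stepsizes.

**Bilinear coupling and alternation.** Chambolle and Pock [6] prove an $O(1/\sqrt T)$ bound for bilinear coupling, and the analyses in [7, 8] rely on strong convexity. Bailey et al. [9] found a conserved energy for unconstrained bilinear games, and we use a nonlinear version of it. Nan et al. [10, 11] prove $O(1/T)$ for matrix games, and Tyurin et al. [12] report this rate for bounded composite bilinear problems. Our contribution concerns nonlinear constraints, which these works do not cover. The benefit of alternation for unconstrained strongly-convex-strongly-concave problems is studied in [13, 14].

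**Modified methods.** Extrapolation or virtual queues give $O(1/T)$ with nonlinear constraints [16, 17]. Extrapolated methods converge linearly with affine constraints [18], and optimal methods and lower bounds appear in [19, 20]. The follow-up [2] to BLOCC reports an improved outer-loop bound, but retains $O(\epsilon^{-1})$ inner steps per outer step for general constraints.

**Proof technique.** Our operator $M$ below is a noncausal multiplier in the sense of Zames and Falb [21] and Willems and Brockett [22]. Multipliers of this family were brought to optimization in [23]. The new step is to control the error that a nonlinear coupling creates under filtering.

## 2 A Filter-based Analysis of the Plain Iteration

### 2.1 The challenges with nonlinear constraints

The *first challenge* is that the distance to a saddle point need not decrease under (2). The standard one-step estimate absorbs the increase using strong convexity, which forces $\eta_2\lesssim\alpha/l_c^2$. This excludes $\alpha=0$ and rules out acceleration. We instead combine inequalities between all pairs of iterates, with weights chosen so that the discretization error involves only the high frequencies of the trajectory.

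The *second challenge* is that a nonlinear $h^c$ does not commute with a filter, so slow motion of $y_t$ can create high frequencies. We handle this by freezing $y$ inside the filter and using that $L$ is affine in $\mu$. The error from freezing is paid for by the convexity of $L(\mu,\cdot)$.

### 2.2 The normalized problem

Let $D(\mu)=\min_{y\in\mathcal Y}L(\mu,y)$, and let $\mathcal M^*$ be its set of maximizers over $\mu\ge0$. Fix $\rho>0$ and put $\mathcal N_\rho=\{\mu\ge0:\operatorname{dist}(\mu,\mathcal M^*)\le\rho\}$.

**Assumption 1 (Convexity).** The set $\mathcal Y$ is closed and convex. The function $h$ and the components of $h^c$ are convex and differentiable on $\mathbb R^{d_y}$, and $h$ is $\alpha$-strongly convex with $\alpha\ge0$. Problem (1) has a saddle point.

**Assumption 2 (Smoothness).** We have $\|\nabla h^c(y)\|\le l_c$ on $\mathcal Y$. For each $\mu\in\mathcal N_\rho$, the map $\nabla_yL(\mu,\cdot)$ is $l_L$-Lipschitz on $\mathbb R^{d_y}$, with $l_L>0$.

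For example, suppose $\nabla h$ and $\nabla h^c$ have Lipschitz constants $l_{h,1}$ and $l_{c,1}$, and optimal multipliers have norm at most $B$. Then $l_L=l_{h,1}+(B+\rho)l_{c,1}$ works.

Fix a saddle point $(\mu^*,y^*)$ and let $\xi=\nabla_yL(\mu^*,y^*)$. We use the coordinates

$$u=(y-y^*)/\sqrt{\eta_1},\qquad w=(\mu-\mu^*)/\sqrt{\eta_2},\qquad z=(u,w).$$

With $\iota$ denoting an indicator function, define

$$\begin{aligned}
\phi(u)&=L(\mu^*,y)-L(\mu^*,y^*)-\langle\xi,y-y^*\rangle, & c(u)&=\sqrt{\eta_2}\,\big(h^c(y)-h^c(y^*)\big),\\
G(u)&=\langle\xi,y-y^*\rangle+\iota_{\mathcal Y}(y), & H(w)&=-\langle h^c(y^*),\mu-\mu^*\rangle+\iota_{\ge0}(\mu).
\end{aligned}$$

All four functions vanish at $0$. Also $\nabla\phi(0)=0$, and $G,H\ge0$ by optimality. Put $\Psi(u,w)=\phi(u)+\langle w,c(u)\rangle$. For $y\in\mathcal Y$ and $\mu\ge0$,

$$L(\mu,y)-L(\mu^*,y^*)=\Psi(u,w)+G(u)-H(w). \tag{4}$$

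Set $a=\eta_1\alpha$, $\ell=\eta_1l_L$, $\chi=\sqrt{\eta_1\eta_2}\,l_c$ and $\varrho=\rho/\sqrt{\eta_2}$. Condition (3) reads $16\ell+\chi^2\le1$. We have $\|\nabla c\|\le\chi$ on $\operatorname{dom}G$. If $w\in\operatorname{dom}H$ and $\|w\|\le\varrho$, then $\Psi(\cdot,w)$ is $a$-strongly convex and $\ell$-smooth.

Write $r_t=\nabla_u\Psi(u_t,w_t)$ and $c_t=c(u_t)$. For $t\ge1$, iteration (2) becomes

$$u_{t-1}-u_t=r_{t-1}+p_t,\qquad w_{t-1}-w_t=q_t-c_t,\qquad p_t\in\partial G(u_t),\quad q_t\in\partial H(w_t). \tag{5}$$

We measure progress by

$$\Gamma_t=P_t+Q_t+R_t,\qquad P_t=\langle p_t,u_t\rangle,\quad Q_t=\langle q_t,w_t\rangle,\quad R_t=\langle r_t,u_t\rangle-\langle w_t,c_t\rangle .$$

Each of the three terms is nonnegative (Appendix A).

### 2.3 The dissipation inequality

Sequences indexed by $\mathbb Z$ carry the $\ell_2$ inner product and norm. Let $(Sz)_t=z_{t+1}$ be the shift, and let $\Delta=S-I$.

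**Lemma 1 (Filters).** *There are operators $K=\sum_k\kappa_kS^k$ and $M=\sum_km_kS^k$, with absolutely summable real coefficients, such that:*

1. *$K=K^*$, $\sum_k\kappa_k=0$, and $\|K\Delta w\|\ge\|Kw\|$ for all $w\in\ell_2$;*
2. *$SM-M^*=K^2\Delta$;*
3. *$m_k<0$ for $k\ne0$, and $\sum_{k\ne0}\kappa_k^2/|m_k|\le16$;*
4. *$\bar m:=\sum_km_k\ge1/20$, and $\sum_k|m_k|\le6/5$.*

The next lemma applies to arbitrary sequences. The vector $e_t$ records by how much they violate (5).

**Lemma 2 (Dissipation).** *Suppose Assumptions 1–2 and (3) hold. Let $\tilde G\ge G$ and $\tilde H\ge H$ be closed convex functions that vanish at $0$. Let $z,p,q$ be finitely supported sequences with $p_t\in\partial\tilde G(u_t)$, $q_t\in\partial\tilde H(w_t)$ and $\|w_t\|\le\varrho$. Put*

$$e_t=\big(u_t-u_{t-1}+r_{t-1}+p_t,\ \ w_t-w_{t-1}-c_t+q_t\big).$$

*Then $\sum_t\Gamma_t\le20\,\langle e,Mz\rangle$.*

Applying this to truncated trajectories gives the estimate behind all our results.

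**Lemma 3 (Stability).** *Suppose Assumptions 1–2 and (3) hold. Let $y_0\in\mathcal Y$ and $\mu_0\ge0$ satisfy $400\|z_0\|\le\varrho$. Then the iterates of (2) satisfy*

$$\sup_t\|z_t\|\le384\|z_0\|,\qquad \sum_{t\ge1}\Gamma_t\le2\cdot10^4\,\|z_0\|^2.$$

The three lemmas are proved in Appendix B.

## 3 Main Results

In Sections 3.1–3.3, $C$ denotes an absolute constant. We always take $y_0\in\mathcal Y$ and $\mu_0\ge0$.

### 3.1 The plain solver for convex problems

**Theorem 1.** *Suppose Assumptions 1–2 and (3) hold. Let $(\mu^*,y^*)$ be a saddle point, put*

$$d_0^2=\frac{\|y_0-y^*\|^2}{\eta_1}+\frac{\|\mu_0-\mu^*\|^2}{\eta_2},$$

*and assume $400\sqrt{\eta_2}\,d_0\le\rho$. Then the iterates of (2) are bounded, and $\alpha\sum_{t\ge1}\|y_t-y^*\|^2\le Cd_0^2$. The average $\bar y_T=\frac1T\sum_{t=1}^Ty_t$ satisfies*

$$\big\|[h^c(\bar y_T)]_+\big\|\le\frac{Cd_0}{\sqrt{\eta_2}\,T},\qquad |h(\bar y_T)-h(y^*)|\le\frac{Cd_0}{T}\Big(d_0+\frac{\|\mu^*\|}{\sqrt{\eta_2}}\Big).$$

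The proof is in Appendix C.1. The condition on $d_0$ only specifies where $l_L$ must be valid. Indeed, $\sqrt{\eta_2}\,d_0$ depends on the stepsizes only through $\eta_2/\eta_1$. For any starting point, one can fix this ratio, choose $\rho$, and then scale both stepsizes to meet (3).

### 3.2 The plain solver under dual quadratic growth

**Assumption 3 (Dual growth).** There is $\beta>0$ such that $D(\mu^*)-D(\mu)\ge\frac\beta2\operatorname{dist}(\mu,\mathcal M^*)^2$ on $\mathcal N_\rho$.

Multipliers need not be unique. Assumption 5 of [1] yields this growth with some modulus $\beta_0$ within some radius $\delta$, as shown in the proof of Theorem 3 there. By concavity of $D$, Assumption 3 then holds for every $\rho\ge\delta$ with

$$\beta=\beta_0\delta/\rho. \tag{6}$$

**Theorem 2 (Linear convergence).** *Suppose Assumptions 1–3 and (3) hold, with $\alpha>0$. Put*

$$d_t^2=\frac{\|y_t-y^*\|^2}{\eta_1}+\frac{\operatorname{dist}(\mu_t,\mathcal M^*)^2}{\eta_2},$$

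*and assume $400\sqrt{\eta_2}\,d_0\le\rho$. Then*

$$d_t\le400\cdot2^{-\lfloor t/N\rfloor}d_0,\qquad N=\Big\lceil C\Big(\frac1{\eta_1\alpha}+\frac1{\eta_2\beta}\Big)\Big\rceil.$$

*In particular, the stepsizes*

$$\eta_1=\frac1{\alpha\Lambda},\qquad\eta_2=\frac1{\beta\Lambda},\qquad\Lambda=\frac{16\,l_L}{\alpha}+\frac{l_c}{\sqrt{\alpha\beta}} \tag{7}$$

*satisfy (3). For $\epsilon\le1/2$, they give $d_t^2\le\epsilon d_0^2$ after $O(\Lambda\log(1/\epsilon))$ steps.*

The proof is in Appendix C.2. The dual function is $l_c^2/\alpha$-smooth, so its condition number is $l_c^2/(\alpha\beta)$. Dual gradient ascent with *exact* inner solves depends linearly on this number. Iteration (2) takes one inner step and depends on its square root.

**Remark 1 (Tightness).** The dependence of $N$ on the stepsizes cannot be improved. Take $\mathcal Y=\mathbb R^2$ and

$$h(y)=\tfrac\alpha2y_1^2+\tfrac{l_L}2y_2^2-\sqrt{\beta l_L}\,y_2,\qquad h^c(y)=\sqrt{\beta l_L}\,y_2.$$

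Then $D(\mu)=-\frac\beta2(\mu-1)^2$, and (2) is linear near the saddle point. With $b=\eta_2\beta$, its eigenvalues are $1-a$ and the roots of $(\lambda-1)(\lambda-1+\ell)+\ell b\lambda$. If $4b\le\ell$, this polynomial is nonpositive at $1-2b$ and positive at $1$, so it has a root in $[1-2b,1)$. Otherwise $1/b<4/a$. In both cases, some initial errors take $\Omega(1/a+1/b)$ steps to halve.

### 3.3 Special case: affine constraints and $\mathcal Y=\mathbb R^{d_y}$

Let $h^c(y)=Ay-b_0$, where $A$ has full row rank and singular values in $[s_{\min},s_{\max}]$. Then $l_L$ is the smoothness constant of $h$, and $D$ is strongly concave with $\beta=s_{\min}^2/l_L$. The radius $\rho$ is arbitrary, and Theorem 2 gives the complexity

$$O\Big(\Big(\frac{l_L}\alpha+\sqrt{\frac{l_L}\alpha}\,\frac{s_{\max}}{s_{\min}}\Big)\log\frac1\epsilon\Big).$$

The same bound holds for a feasible system $Ay=b_0$ written as two inequalities, with $s_{\min}$ the smallest nonzero singular value. The dual then depends only on $\mu^+-\mu^-$. Any correction to this difference can be made by adding a nonnegative vector of the same norm to $(\mu^+,\mu^-)$, so the growth modulus is preserved.

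For that class, linear-span first-order methods need $\Omega\big(\sqrt{l_L/\alpha}\,(s_{\max}/s_{\min})\log(1/\epsilon)\big)$ products with $A$ and $A^\top$ in the worst case [19, 20]. Hence (2) uses an optimal number of products whenever $s_{\max}/s_{\min}\ge\sqrt{l_L/\alpha}$.

### 3.4 BLOCC with the plain solver

For $\sigma\in\{0,1/\gamma\}$, let $L_\sigma(\mu,y;x)=g(x,y)+\sigma f(x,y)+\langle\mu,g^c(x,y)\rangle$. Denote its dual function by $D_\sigma(\cdot;x)$ and its max-min value by $v_\sigma(x)$, so that $F_\gamma=\gamma(v_{1/\gamma}-v_0)$. These are the two subproblems of [1], with the penalized one divided by $\gamma$.

**Assumption 4.** The sets $\mathcal X,\mathcal Y$ are closed and convex. The maps $f,\nabla f,\nabla g,g^c,\nabla g^c$ are Lipschitz in $(x,y)$, with constant $l_{f,1}$ for $\nabla f$. In $y$, the function $g$ is $\alpha_g$-strongly convex and $g^c$ is convex. Each $L_\sigma(\cdot,\cdot;x)$ has a saddle point $\zeta_\sigma^*(x)=(\mu^*,y^*)$ with $\|\mu^*\|\le B$ and

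$$D_\sigma(\mu^*;x)-D_\sigma(\mu;x)\ge\tfrac{\beta_0}2\|\mu-\mu^*\|^2\qquad\text{for }\mu\ge0,\ \|\mu-\mu^*\|\le\delta .$$

The positive constants $B,\beta_0,\delta$ do not depend on $x$ or $\sigma$.

These conditions are used in [1, Theorem 3]. Here their uniformity in $x$ and $\gamma$ is made explicit.

At outer step $k$, we run (2) on each $L_\sigma(\cdot,\cdot;x_k)$, starting from the previous output, and obtain $\zeta_{\sigma,k}$. We then set

$$x_{k+1}=\operatorname{Proj}_{\mathcal X}(x_k-\eta\hat g_k),\qquad \hat g_k=\gamma\big(\nabla_xL_{1/\gamma}(\zeta_{1/\gamma,k};x_k)-\nabla_xL_0(\zeta_{0,k};x_k)\big).$$

**Theorem 3.** *Suppose Assumption 4 holds, $\gamma\ge\max\{1,2l_{f,1}/\alpha_g\}$, and $\Delta_F:=F_\gamma(x_0)-\inf_{\mathcal X}F_\gamma<\infty$. Let the initial inner points lie within distance $\mathcal R$ of $\zeta_\sigma^*(x_0)$. There are $\eta_1,\eta_2,\bar\eta>0$ and an integer $N_0$, independent of $\gamma$ and $T$, with the following property. With $\eta=\bar\eta/\gamma$, with $N_0\lceil1+\log_2\gamma\rceil$ plain steps at $k=0$, and with $N_0$ plain steps at each later $k$,*

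$$\frac1{T\eta^2}\sum_{k=0}^{T-1}\|x_{k+1}-x_k\|^2=O\Big(\frac{\gamma(1+\Delta_F)}T\Big).$$

*The same bound holds for the mean squared exact projected gradient of $F_\gamma$.*

The proof is in Appendix C.3. If $f$ is bounded below, then $\Delta_F\le f(x_0,y_g^*(x_0))-\inf f$. With the choice $\gamma=\Theta(\epsilon^{-1/2})$ of [1], accuracy $\epsilon$ therefore costs $O(\epsilon^{-1.5})$ gradient evaluations and projections. The bound in [1] for general constraints is $\tilde O(\epsilon^{-2.5})$.

## 4 Conclusions and Future Work

Nonlinear convex constraints require neither an inner loop nor dual momentum. The plain alternating iteration has an $O(1/T)$ ergodic rate, and under strong convexity and dual growth it has an accelerated dependence on the dual condition number.

Our results are theoretical, and the absolute constants are large and not optimized. The primal term $l_L/\alpha$ is not accelerated, and Remark 1 shows that it cannot be under (3). The tuning (7) requires $\alpha$ and $\beta$, so an adaptive stepsize rule would be useful.

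## Appendix A: Preliminaries

A function $\psi$ that is convex and $\ell$-smooth on the whole space satisfies [24, Theorem 2.1.5]

$$\psi(u)-\psi(u')-\langle\nabla\psi(u'),u-u'\rangle\ge\frac1{2\ell}\|\nabla\psi(u)-\nabla\psi(u')\|^2. \tag{8}$$

Let $\tilde G,\tilde H,z_s,p_s,q_s$ be as in Lemma 2; finite support is not needed here. Convexity of $\tilde G$ and $\tilde H$, and strong convexity of $\Psi(\cdot,w_s)$, give for all $u,w$

$$\begin{aligned}
\langle p_s,u\rangle&\le P_s-\tilde G(u_s)+\tilde G(u),\\
\langle q_s,w\rangle&\le Q_s-\tilde H(w_s)+\tilde H(w),\\
\langle r_s,u\rangle-\langle w_s,c(u)\rangle&\le R_s-\phi(u_s)+\phi(u)-\tfrac a2\|u-u_s\|^2.
\end{aligned} \tag{9}$$

Taking $u=0$ and $w=0$, and using $\phi(u_s)\ge\frac a2\|u_s\|^2$, we get

$$P_s\ge\tilde G(u_s)\ge0,\qquad Q_s\ge\tilde H(w_s)\ge0,\qquad R_s\ge\phi(u_s)+\tfrac a2\|u_s\|^2\ge a\|u_s\|^2. \tag{10}$$

Taking $(u,w)=z_t$ in (9) and applying (10), we get

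$$\langle p_s,u_t\rangle\le P_s+P_t,\qquad\langle q_s,w_t\rangle\le Q_s+Q_t,\qquad\langle r_s,u_t\rangle-\langle w_s,c_t\rangle\le R_s+R_t. \tag{11}$$

## Appendix B: Analysis of the Dissipation Inequality

### B.1 Proof of Lemma 1

Define a continuous, even, $2\pi$-periodic function by

$$\hat K(\omega)=\begin{cases}0,&|\omega|\le\pi/3,\\ \cos\big(\tfrac34(\pi-|\omega|)\big),&\pi/3\le|\omega|\le\pi.\end{cases}$$

Let $\kappa_k$ and $\tau_k$ be the Fourier coefficients of $\hat K$ and $\hat K^2$, so that $K^2=\sum_k\tau_kS^k$. Direct integration gives

$$\kappa_k=\frac{(-1)^k\,12\cos(2\pi k/3)}{\pi(9-16k^2)},\qquad\tau_0=\frac13,\qquad\tau_k=\frac{(-1)^k\,9\sin(2\pi k/3)}{2\pi k(9-4k^2)}\quad(k\ne0).$$

Both sequences are even and sum to zero, since $\hat K(0)=0$. On the support of $\hat K$ we have $|e^{i\omega}-1|\ge1$. Parseval's identity now gives property 1.

Next, $|\cos(2\pi k/3)|$ equals $1$ if $3\mid k$ and $1/2$ otherwise. Hence

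$$\sum_{k\ne0}|\kappa_k|=\frac{12}\pi\Big(\sum_{k\ge1}\frac1{16k^2-9}+\sum_{j\ge1}\frac1{144j^2-9}\Big)\le\frac{12}\pi\Big(\frac17+\frac3{64}+\frac{\pi^2}{810}\Big)<0.78 .$$

Here we used $16k^2-9\ge16(k^2-1)$ for $k\ge2$, and $144j^2-9\ge135j^2$.

Also $\tau_1=-9\sqrt3/(20\pi)\in(-1/4,0)$ and $\tau_3=\tau_6=0$. For $k\ge7$ we have $4k^2-9\ge3.8k^2$, and $\sum_{k\ge7}k^{-3}\le1/72$. Therefore

$$\sum_{|k|\ge2}|\tau_k|\le\frac{9\sqrt3}{2\pi}\Big(\frac1{14}+\frac1{220}+\frac1{455}+\frac1{3.8\cdot72}\Big)<0.204 .$$

Define an even sequence $\theta$ and the coefficients of $M$ by

$$\theta_0=\tau_1,\qquad\theta_k=[\tau_k]_++\frac{|\kappa_k|}{20}\quad(k\ne0),\qquad m_k=\tau_k-\theta_k-\theta_{k+1}.$$

Evenness gives $m_k-m_{-k-1}=\tau_k-\tau_{k+1}$. These are the coefficients of $S^{k+1}$ on the two sides of property 2.

For $k\notin\{0,-1\}$ we have $\theta_{k+1}\ge0$, so $m_k\le-|\kappa_k|/20$. Also $m_{-1}=-|\kappa_{-1}|/20$. No $\kappa_k$ vanishes, and $20\cdot0.78<16$, so property 3 follows.

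Finally, $2\sum_{k\ne0}[\tau_k]_+=\sum_{|k|\ge2}|\tau_k|-\tau_0-2\tau_1$. Thus

$$\bar m=-2\sum_k\theta_k=\tau_0-\sum_{|k|\ge2}|\tau_k|-\frac1{10}\sum_{k\ne0}|\kappa_k|\ge\frac13-0.204-0.078>\frac1{20}.$$

Since $m_0\le\tau_0-\tau_1<3/5$, we get $\sum_k|m_k|=2m_0-\bar m\le6/5$. ∎

### B.2 Proof of Lemma 2

**Step 1: expansion.** The sequences $r=(r_t)$ and $c=(c_t)$ are finitely supported. By the definition of $e$,

$$\langle e,Mz\rangle=\langle z,(I-S)Mz\rangle+\langle r,SMu\rangle+\langle p,Mu\rangle+\langle q,Mw\rangle-\langle c,Mw\rangle .$$

By property 2, the symmetric part of $(I-S)M$ is $\frac12\Delta^*(SM-M^*)=\frac12\Delta^*K^2\Delta$. The same property gives $\langle r,SMu\rangle=\langle r,M^*u\rangle+\langle Kr,K\Delta u\rangle$. Consequently,

$$\langle e,Mz\rangle=\tfrac12\|K\Delta u\|^2+\tfrac12\|K\Delta w\|^2+\langle Kr,K\Delta u\rangle+W,$$

where

$$W=\langle p,Mu\rangle+\langle q,Mw\rangle+\langle r,M^*u\rangle-\langle c,Mw\rangle .$$

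Completing the square and using property 1,

$$\langle e,Mz\rangle\ge\tfrac12\|Kw\|^2-\tfrac12\|Kr\|^2+W. \tag{12}$$

**Step 2: convexity at every lag.** Write $M=\bar mI+\sum_{k\ne0}|m_k|(I-S^k)$. The term $\bar mI$ contributes $\bar m\sum_t\Gamma_t$ to $W$. For each $k$,

$$\langle p,(I-S^k)u\rangle\ge\sum_t\big(\tilde G(u_t)-\tilde G(u_{t+k})\big)=0,$$

and likewise $\langle q,(I-S^k)w\rangle\ge0$.

For the remaining terms, note that $\langle c_t,w_{t+k}-w_t\rangle=\Psi(u_t,w_{t+k})-\Psi(u_t,w_t)$. Shifting summation indices gives

$$\langle r,(I-S^{-k})u\rangle-\langle c,(I-S^k)w\rangle=\sum_t\Big[\Psi(u_t,w_{t+k})-\Psi(u_{t+k},w_{t+k})-\langle r_{t+k},u_t-u_{t+k}\rangle\Big].$$

By (8), this is at least $\|\varepsilon^k\|^2/(2\ell)$, where

$$\varepsilon_t^k:=r_{t+k}-\nabla_u\Psi(u_t,w_{t+k}).$$

By finite support, all these quantities are bounded uniformly in $k$, so we may sum over $k$:

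$$W\ge\bar m\sum_t\Gamma_t+\frac1{2\ell}\sum_{k\ne0}|m_k|\,\|\varepsilon^k\|^2. \tag{13}$$

**Step 3: filtering the gradient.** Since $\Psi$ is affine in $w$,

$$r_{t+k}=\nabla\phi(u_t)+\nabla c(u_t)^\top w_{t+k}+\varepsilon_t^k .$$

Multiply by $\kappa_k$ and sum over $k$. Because $\sum_k\kappa_k=0$ and $\varepsilon^0=0$,

$$(Kr)_t=\nabla c(u_t)^\top(Kw)_t+\sum_{k\ne0}\kappa_k\varepsilon_t^k .$$

Thus $\|Kr\|\le\chi\|Kw\|+\sum_{k\ne0}|\kappa_k|\,\|\varepsilon^k\|$. The Cauchy–Schwarz inequality and property 3 yield

$$\|Kr\|^2\le(\chi^2+16\ell)\Big(\|Kw\|^2+\frac1\ell\sum_{k\ne0}|m_k|\,\|\varepsilon^k\|^2\Big). \tag{14}$$

Since $\chi^2+16\ell\le1$, inequalities (12)–(14) give $\langle e,Mz\rangle\ge\bar m\sum_t\Gamma_t\ge\frac1{20}\sum_t\Gamma_t$. ∎

### B.3 Proof of Lemma 3

Truncating a trajectory creates a boundary term at the final time. To remove it, we first study a damped trajectory confined to a ball.

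**Step 1: the damped trajectory.** For $\lambda\ge0$, let

$$G_\lambda=G+\tfrac\lambda2\|\cdot\|^2+\iota_{\|\cdot\|\le\varrho},\qquad H_\lambda=H+\tfrac\lambda2\|\cdot\|^2+\iota_{\|\cdot\|\le\varrho}.$$

Fix $\lambda>0$ and run (5) from $z_0$ with these functions. That is, $u_t=\operatorname{prox}_{G_\lambda}(u_{t-1}-r_{t-1})$ and $w_t=\operatorname{prox}_{H_\lambda}(w_{t-1}+c_t)$. Then $Z:=\sup_{t\ge1}\|z_t\|$ is finite.

Apply Lemma 2 to the sequence that equals $(z_t,p_t,q_t)$ for $1\le t\le T$ and zero otherwise. Its residuals vanish except for

$$e_1=(u_0-r_0,\ w_0),\qquad e_{T+1}=-(u_T-r_T,\ w_T).$$

Since $\ell\le1$, we have $\|u-\nabla\phi(u)\|\le\|u\|$, and hence $\|u_t-r_t\|\le\|u_t\|+\chi\|w_t\|$. So $\|e_1\|\le2\|z_0\|$ and $\|e_{T+1}\|\le2\|z_T\|$. Each entry of the filtered sequence $Mz$ has norm at most $6Z/5$. Therefore

$$\sum_{t=1}^T\Gamma_t\le48\,(\|z_0\|+\|z_T\|)\,Z .$$

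The right side is bounded in $T$, and $\Gamma_t\ge\frac\lambda2\|z_t\|^2$ by (10). Hence $z_T\to0$, and

$$\sum_{t\ge1}\Gamma_t\le48\|z_0\|Z. \tag{15}$$

**Step 2: bounding $Z$.** Let $E_t=\|z_t\|^2-\langle w_t,c_t\rangle$. Since $\|c_t\|\le\|u_t\|$, we have $E_t\ge\frac12\|z_t\|^2$ and $E_t\to0$. By (5),

$$E_{t-1}-E_t=\langle p_t,u_{t-1}+u_t\rangle+\langle q_t,w_{t-1}+w_t\rangle+R_{t-1}+\big[\langle r_{t-1},u_t\rangle-\langle w_{t-1},c_t\rangle\big].$$

For $t\ge2$, (11) bounds this by $2(\Gamma_{t-1}+\Gamma_t)$. Summing over $t>s$ gives $E_s\le4\sum_{t\ge1}\Gamma_t$ for every $s\ge1$. With (15), this gives $Z^2\le384\|z_0\|Z$. Hence

$$Z\le384\|z_0\|,\qquad\sum_{t\ge1}\Gamma_t\le48\cdot384\,\|z_0\|^2 .$$

**Step 3: removing the modifications.** Each proximal map above has the form $v\mapsto\operatorname{Proj}_{\mathcal C}((v-v_0)/(1+\lambda))$ for a fixed closed convex set $\mathcal C$ and a fixed vector $v_0$. So each $z_t$ is continuous in $\lambda\ge0$, and by (5) so is each $\Gamma_t$. Both bounds therefore hold at $\lambda=0$.

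At $\lambda=0$, all iterates lie strictly inside the balls, because $384\|z_0\|<\varrho$. A local minimizer of a convex problem is global, so removing the balls changes no proximal step. The trajectory is thus that of (2). ∎

## Appendix C: Convergence Analysis of the Main Results

In C.1 and C.2, we consider the iterates of (2) and use Appendix A with $\tilde G=G$ and $\tilde H=H$. Write $Z=\sup_{t\ge0}\|z_t\|$ and $\Gamma=\sum_{t\ge1}\Gamma_t$.

### C.1 Proof of Theorem 1

Here $\|z_0\|=d_0$, so Lemma 3 gives $Z\le384d_0$ and $\Gamma\le Cd_0^2$. By (10), $\alpha\|y_t-y^*\|^2\le\Gamma_t$. This proves the first two claims.

The dual update gives $\eta_2h^c(y_t)\le\mu_t-\mu_{t-1}$ componentwise. By convexity, $h^c(\bar y_T)\le(w_T-w_0)/(\sqrt{\eta_2}\,T)$, which proves the feasibility bound.

Let $w^\circ=-\mu^*/\sqrt{\eta_2}$, which corresponds to $\mu=0$. By (4), (5), (9) and (10),

$$\begin{aligned}h(y_t)-h(y^*)&=\phi(u_t)+G(u_t)+\langle w^\circ,q_t+w_t-w_{t-1}\rangle-H(w^\circ)\\&\le\Gamma_t+\langle w^\circ,w_t-w_{t-1}\rangle .\end{aligned}$$

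Averaging gives $h(\bar y_T)-h(y^*)\le(\Gamma+2\|w^\circ\|Z)/T$. For the other direction, $L(\mu^*,\bar y_T)\ge h(y^*)$ gives $h(\bar y_T)-h(y^*)\ge-\|\mu^*\|\,\|[h^c(\bar y_T)]_+\|$. ∎

### C.2 Proof of Theorem 2

Center the coordinates at the optimal multiplier nearest to $\mu_0$, so that $\|z_0\|=d_0$. Put $b=\eta_2\beta$, and let $\mathcal W^*$ be the image of $\mathcal M^*$ in the $w$ coordinates. By (10),

$$Y:=\sum_{t\ge1}\|u_t\|^2\le\Gamma/a .$$

**Step 1: dual oscillations are controlled by the primal error.** For $s,t\ge1$, (5) and (11) give

$$\begin{aligned}\langle w_{t-1}-w_t,w_s\rangle+\langle u_s-u_{s+1},u_t\rangle&=\langle q_t,w_s\rangle+\langle p_{s+1},u_t\rangle+\langle r_s,u_t\rangle-\langle w_s,c_t\rangle\\&\le\Gamma_t+\Gamma_s+\Gamma_{s+1}.\end{aligned}$$

Fix $j\ge1$ and put $U_s=\langle u_s,u_{s+1}+\dots+u_{s+j}\rangle$. Summing over $t=s+1,\dots,s+j$ yields

$$\langle w_s-w_{s+j},w_s\rangle\le U_{s+1}-U_s+\langle u_{s+1},u_{s+1}-u_{s+j+1}\rangle+\sum_{t=s+1}^{s+j}(\Gamma_t+\Gamma_s+\Gamma_{s+1}).$$

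Now sum over $s=1,\dots,T$. The right side is at most $2jZ^2+2Y+3j\Gamma$. The left side equals

$$\frac12\sum_{s=1}^T\big(\|w_s-w_{s+j}\|^2+\|w_s\|^2-\|w_{s+j}\|^2\big)\ \ge\ \frac12\sum_{s=1}^T\|w_s-w_{s+j}\|^2-\frac j2Z^2.$$

Letting $T\to\infty$, we obtain

$$\sum_{s\ge1}\|w_s-w_{s+j}\|^2\le4Y+j\,(5Z^2+6\Gamma).$$

Take $n=\lceil1/a\rceil$ and $\bar w_s=\frac1n\sum_{j=0}^{n-1}w_{s+j}$. Since $n-1\le1/a$, Jensen's inequality gives

$$\sum_{s\ge1}\|w_s-\bar w_s\|^2\le(10\Gamma+5Z^2)/a. \tag{16}$$

**Step 2: averaged multipliers are nearly optimal.** Add the first inequality of (9) at index $t+1$ to the third at index $t$. Use (5), (10), and $\phi(u_t)+\frac a2\|u-u_t\|^2\ge\frac a4\|u\|^2$. For every $u$ this gives

$$\Psi(u,w_t)+G(u)-H(w_t)\ge\langle u_t-u_{t+1},u\rangle+\tfrac a4\|u\|^2-\Gamma_t-\Gamma_{t+1}.$$

The left side is affine in $w_t$ on $\operatorname{dom}H$. Average over $t=s,\dots,s+n-1$ and minimize over $u$. By (4), the left side becomes $D(\mu^*+\sqrt{\eta_2}\,\bar w_s)-D(\mu^*)$. Since $\|\bar w_s\|\le\varrho$, Assumption 3 applies and gives

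$$\frac b2\operatorname{dist}(\bar w_s,\mathcal W^*)^2\le\frac{\|u_s-u_{s+n}\|^2}{an^2}+\frac1n\sum_{t=s}^{s+n-1}(\Gamma_t+\Gamma_{t+1}).$$

Summing over $s$,

$$\sum_{s\ge1}\operatorname{dist}(\bar w_s,\mathcal W^*)^2\le\frac2b\Big(\frac{4Y}{an^2}+2\Gamma\Big)\le\frac{12\Gamma}b. \tag{17}$$

**Step 3: geometric decay.** Combining the bound on $Y$ with (16), (17) and Lemma 3,

$$\sum_{t\ge1}d_t^2\le C_1\Big(\frac1a+\frac1b\Big)d_0^2$$

for an absolute constant $C_1$. With $N=\lceil4C_1(1/a+1/b)\rceil$, some $t_1\in\{1,\dots,N\}$ has $d_{t_1}\le d_0/2$. The hypotheses hold again at time $t_1$, centered at the optimal multiplier nearest to $\mu_{t_1}$.

By induction there are times $t_i\le iN$ with $d_{t_i}\le2^{-i}d_0$. Lemma 3, applied from time $t_i$ with $i=\lfloor t/N\rfloor$, gives the claimed bound on $d_t$.

Finally, for the stepsizes (7), put $\vartheta=l_c/(\sqrt{\alpha\beta}\,\Lambda)\in[0,1]$. The left side of (3) equals $1-\vartheta+\vartheta^2\le1$, and $1/a+1/b=2\Lambda$. ∎

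### C.3 Proof of Theorem 3

Here $C$ may depend on $\mathcal R$ and the constants in Assumption 4, but not on $\gamma$, $T$ or $\bar\eta$.

**Step 1: inner contraction.** Both subproblems are strongly convex with modulus $\alpha=\alpha_g/2$. Define $\beta$ by (6), so that $\alpha/\beta$ grows linearly in $\rho$. We can therefore choose $\rho\ge\max\{\delta,2B\}$ with

$$400^2\max\{1,\alpha/\beta\}\,\mathcal R^2\le\rho^2.$$

Use the stepsizes (7). Theorem 2 then applies to every starting point within distance $\mathcal R$ of $\zeta_\sigma^*(x)$. So there is $N_0$ such that $N_0$ steps divide this Euclidean distance by at least 4.

**Step 2: sensitivity.** For $\mu\ge0$ with $\|\mu\|\le B$, strong convexity makes the minimizer $y(x,\mu)$ of $L_\sigma(\mu,\cdot;x)$ Lipschitz in $(x,\mu)$. Hence $\nabla_\mu D_\sigma(\mu;x)=g^c(x,y(x,\mu))$ is Lipschitz in $x$.

Let $(\mu,y)=\zeta_\sigma^*(x)$ and $(\mu',y')=\zeta_\sigma^*(x')$. Adding the growth inequalities at $x$ and $x'$ gives

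$$\begin{aligned}\beta\|\mu-\mu'\|^2&\le\big[D_\sigma(\mu;x)-D_\sigma(\mu;x')\big]-\big[D_\sigma(\mu';x)-D_\sigma(\mu';x')\big]\\&\le C\|x-x'\|\,\|\mu-\mu'\|.\end{aligned}$$

So $\zeta_\sigma^*$ is $C$-Lipschitz. The saddle inequalities give

$$L_\sigma(\mu,y';x')-L_\sigma(\mu,y';x)\le v_\sigma(x')-v_\sigma(x)\le L_\sigma(\mu',y;x')-L_\sigma(\mu',y;x).$$

Both bounds equal $\langle\nabla_xL_\sigma(\mu,y;x),x'-x\rangle+O(\|x'-x\|^2)$. Thus $\nabla F_\gamma$ is given by the formula for $\hat g_k$ at the exact saddle points, and

$$F_\gamma(x')\le F_\gamma(x)+\langle\nabla F_\gamma(x),x'-x\rangle+C\gamma\|x'-x\|^2. \tag{18}$$

Since $f$ is Lipschitz and $g$ is strongly convex, the two primal solutions at a given $x$ are within $C/\gamma$ of each other. The multipliers are bounded, so $\|\nabla F_\gamma\|\le C\gamma$.

**Step 3: tracking.** Let $\mathcal E_k=\max_\sigma\|\zeta_{\sigma,k}-\zeta_\sigma^*(x_k)\|$ and $s_k=\|x_{k+1}-x_k\|$. The initial phase gives $\mathcal E_0\le\mathcal R/(2\gamma)$.

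Suppose $\mathcal E_k\le\mathcal R/2$. Then $\|\hat g_k-\nabla F_\gamma(x_k)\|\le C\gamma\mathcal E_k$, so $s_k\le C\bar\eta$. For small $\bar\eta$, the next warm start is within $\mathcal R$ of its saddle point. Hence

$$\mathcal E_{k+1}\le\tfrac14(\mathcal E_k+Cs_k)\le\mathcal R/2 .$$

By induction this holds for all $k$. Squaring and summing,

$$\sum_{k<T}\mathcal E_k^2\le C\Big(\gamma^{-2}+\sum_{k<T}s_k^2\Big). \tag{19}$$

**Step 4: descent.** The projection gives $\langle\hat g_k,x_{k+1}-x_k\rangle\le-s_k^2/\eta$. With (18),

$$F_\gamma(x_{k+1})\le F_\gamma(x_k)-s_k^2/\eta+C\gamma(\mathcal E_k^2+s_k^2).$$

Sum over $k$, insert (19), and take $\bar\eta$ small enough. This yields $\sum_{k<T}s_k^2\le2\eta(\Delta_F+C)$, and dividing by $T\eta^2$ proves the first claim.

The exact projected gradient differs from $(x_k-x_{k+1})/\eta$ by at most $C\gamma\mathcal E_k$. The second claim therefore follows from (19). ∎
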